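\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\lva}{\bar a}
\newcommand{\lvb}{\bar b}
\newcommand{\tree}{\mathcal T}

\begin{document}

\title{The linear inequalities for on-line decision complexity of three parties
define a cone that is not semialgebraic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed number of parties take turns writing the bits of a string $z$. Let $K_I(z)$
be the on-line decision complexity of the bits written by a coalition $I$. We show
that, although this complexity is not additive, a party that adds almost nothing to
the complexity of one coalition adds almost nothing to that of any larger coalition.
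For $I\subseteq J$, $A$ disjoint from $J$, and fixed $\eps>0$,
$$
K_{J\cup A}-K_J\leq\lambda(\eps)\,(K_{I\cup A}-K_I)+\eps K_{J\cup A},
$$
up to a term logarithmic in the length of $z$. With three or more parties, the best
$\lambda(\eps)$ lies between $2^{\Omega(1/\eps)}$ and $(1/\eps)^{O(1/\eps)}$ as
$\eps\to0$. It follows that, for three or more parties, the cone defined by all valid
linear inequalities cannot be described by finitely many linear, or even polynomial,
inequalities.
\end{abstract}

\section{Introduction}

On-line decision complexity \cite{CSVV} is the length of a shortest program that
plays a part in a conversation: it sees what has been said so far and must produce
its next symbol. Its counterpart in Shannon's theory is the sum of the entropies
$H(Z_i|Z_1\ldots Z_{i-1})$ over the positions of that part. This sum is additive over
the parts, which is why the mutual information of two time series splits into
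directed flows \cite{Massey}.

Bauwens \cite{B09} sought such a splitting for individual strings, and found that
additivity fails by a linear term. Muchnik \cite{Muchnik} had found a related failure
for supermartingales. Bauwens \cite{B14} later showed that every single party can need
almost as long a program as all parties together. Barmpalias and Liu
\cite{BL21,BL22} strengthened Muchnik's result, and Bauwens and Marchenko \cite{BM}
showed that additivity returns under space bounds.

These results leave open which laws replace additivity. Complexity grows with the set
of parts to be played, and it is subadditive, because programs can be combined. For
two parties, the examples of \cite{B14} show that there are no other homogeneous linear
laws. We show that for three parties there are infinitely many others.

The new laws concern the cost of taking on one more part. In Shannon's theory this
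cost does not depend on the parts one already plays. For on-line complexity it can
drop from almost everything to almost nothing as one plays more parts \cite{B14}. We
prove that it cannot rise in this way. If it is a small fraction $\delta$ of the total
complexity, then after other parts are added it is a fraction
$O(\log\log(1/\delta)/\log(1/\delta))$, up to logarithmic terms. We also prove that a
fraction $\Omega(1/\log(1/\delta))$ does occur. No finite system of polynomial
inequalities allows such behaviour.

For ordinary Kolmogorov complexity, the linear inequalities are those of Shannon
entropy, and for three strings finitely many suffice \cite{HRSV}. For four strings they
do not \cite{Matus}, and a recent preprint \cite{RS} shows that the entropy region is
not semialgebraic. Those results do not transfer to our setting, where the Shannon cone
is just the cone of non-negative additive functions. We do borrow an idea from that
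literature. Kaced and Romashchenko \cite{KR} derive non-polyhedrality from a
conditional inequality that has no unconditional linear version, and our last step is a
polynomial form of their argument.

\section{Definitions and notation}

Background on Kolmogorov complexity can be found in \cite{LV}. Logarithms are binary.
The set of binary strings of length $n$ is $2^n$, the length of $z$ is $l(z)$, and
$z^i=z_1\ldots z_i$. Strings are also viewed as nodes of the binary tree. We fix an
optimal prefix-free interpreter $\Phi$.

Fix the number $k$ of parties, and let $[k]=\{1,\ldots,k\}$. Position $i$ belongs to
party $j$ if $i\equiv j\pmod k$. A \emph{coalition} is a set $I\subseteq[k]$, and an
\emph{$I$-position} is a position that belongs to one of its members. We write $12$ for
$\{1,2\}$, and so on. The \emph{on-line decision complexity} of $z$ for $I$ is
$$
K_I(z)=\min\{l(p):\Phi(p|z^{i-1})=z_i\text{ for every $I$-position }i\leq l(z)\}.
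$$
We have $K_\emptyset=0$, and $K_I\leq K_J$ if $I\subseteq J$. Up to $O(\log l(z))$,
the number $K_{[k]}(z)$ is the Kolmogorov complexity of $z$. For $k=2$ and
$z=x_1y_1x_2y_2\ldots$, the numbers $K_1(z)$ and $K_2(z)$ are, with the same precision,
the complexities $K(x|y{\uparrow})$ and $K(y|x{\uparrow^+})$ of \cite{B09}.

An inequality $\sum_Ic_If(I)\geq0$ is \emph{valid} if
$$
\sum_Ic_IK_I(z)\geq-o(l(z))
$$
over all strings $z$. Let $\Gamma_k$ be the set of real functions $f$ on coalitions
that satisfy all valid inequalities. It is a closed convex cone, and it contains every
limit point of the vectors $(K_I(z)/l(z))_I$ as $l(z)\to\infty$. A set is
\emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial
inequalities with real coefficients.

A set $Y\subseteq2^n$ is an \emph{$I$-clique} if any two distinct members first differ
at an $I$-position. The \emph{$I$-width} $w_I(S)$ of $S\subseteq2^n$ is the largest size
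of an $I$-clique contained in $S$.

\section{Main result and proof tactic}

\begin{theorem}\label{th:law}
There is a constant $c$ with the following property. Let $0<\eps\leq1/2$ and
$\lambda=(1/\eps)^{c/\eps}$. For all coalitions $I\subseteq J$ and $A$ with
$A\cap J=\emptyset$, all $n\geq2$, and all $z\in2^n$,
\begin{equation}\label{eq:law}
K_{J\cup A}(z)-K_J(z)\leq
\lambda\big(K_{I\cup A}(z)-K_I(z)\big)+\eps K_{J\cup A}(z)+O(\log n).
\end{equation}
The constant in $O(\log n)$ depends on $k$ and $\eps$.
\end{theorem}

This does not follow from monotonicity and subadditivity, nor from their fractional
(Shearer) versions. The function $f(I)=\max\{|I\cap\{2\}|,|I\cap\{1,3\}|\}$ satisfies
all of those, being a maximum of additive functions. But $f(12)=f(2)$, while
$f(123)-f(23)=f(123)/2$.

\begin{theorem}\label{th:example}
Let $k\geq3$. For every integer $R\geq2$ there is a $D$ such that for every $m\geq1$
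some string $z$ of length $n=Dm$ satisfies
\begin{align*}
K_{12}(z)-K_2(z)&\leq m\log(1+1/R)+O(\log n),\\
K_{123}(z)-K_{23}(z)&\geq m\log(4/3)-O(\log n),\\
K_{[k]}(z)&\leq m\log(40R^2)+O(\log n),
\end{align*}
with constants depending on $k$ and $R$. Consequently, as $\eps\to0$, inequality
\eqref{eq:law} requires $\lambda\geq2^{\Omega(1/\eps)}$, even if an error $o(n)$ is
allowed.
\end{theorem}

The two bounds on $\log\lambda$ differ by a factor $O(\log(1/\eps))$, which we have not
removed. The next theorem does not depend on this gap.

\begin{theorem}\label{th:cone}
For $k\geq3$ the cone $\Gamma_k$ is not semialgebraic. In particular, no finite set of
valid linear inequalities implies all the others.
\end{theorem}

The main work is Theorem \ref{th:law}. Take $A=\{1\}$, $I=\{2\}$ and $J=\{2,3\}$.
We replace the programs for $12$ and $23$ by two counters, called ranks, that decrease
as $z$ is read. They play a role similar to the numbers of surviving programs in
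\cite[Lemma 4.4]{B09}. From these ranks we make two descriptions of about the same
total length, one for $2$ and one for $123$.

If $K_{12}-K_2$ is small, the first rank rarely drops noticeably at a position of
party $1$. Such bits can then be guessed by anyone who knows this rank within a large
constant factor. So the description for $123$ can rely on the second rank, provided it
says when the estimate of the first must be lowered. Naming these positions would be
too expensive, since $z$ may be much longer than its complexity. We mark them by the
movement of the second rank instead. Where the second rank stands still, the two
descriptions exchange the ranks they rely on.

Theorem \ref{th:example} comes from a finite game that is nested in itself. Theorem
\ref{th:cone} then follows from the {\L}ojasiewicz inequality.

\section{Proof}

We begin with ranks. Let a set $S\subseteq2^n$ be enumerated, and fix a coalition $T$.
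Let $S_v$ be the set of members of $S$ that extend $v$. The width $w_T(S_v)$ is the sum
of $w_T(S_{v0})$ and $w_T(S_{v1})$ if $l(v)+1$ is a $T$-position, and their maximum
otherwise.

To each $v$ for which $l(v)+1$ is a $T$-position we attach a binary word $\pi_v$,
initially empty. Whenever a newly enumerated string increases $w_T(S_{vc})$,
necessarily by one, we append the letter $c$ to $\pi_v$. The \emph{ranks} of $y\in S$
are defined backwards from $r_n=1$:
\begin{itemize}
\item if $i$ is not a $T$-position, then $r_{i-1}=r_i$;
\item otherwise $r_{i-1}$ is the place of the $r_i$-th occurrence of $y_i$ in
$\pi_{y^{i-1}}$.
\end{itemize}
By downward induction, $r_i\leq w_T(S_{y^i})$ at the moment $y$ is enumerated. Hence
all ranks of $y$ can be computed at that moment, and they never change. They satisfy
$w_T(S)\geq r_0\geq\ldots\geq r_n=1$.

The \emph{load} started at a node $u$ with an integer value $s$ is the following
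function $L$ on extensions of $u$. Put $L(u)=s$. If $l(v)+1$ is not a $T$-position, put
$L(vc)=L(v)$. Otherwise $L(vc)$ is the number of letters $c$ among the first $L(v)$
letters of the final word $\pi_v$, or in the whole word if it is shorter. In the latter
case, that of a $T$-position, $L(v0)+L(v1)\leq L(v)$.

Part (b) of the first lemma is a version for sets of the on-line coding theorem
of \cite{CSVV}.

\begin{lemma}\label{lem:ranks}
\begin{enumerate}[\rm(a)]
\item For an integer $m$, a $T$-clique has fewer than $2^{m+1}$ members $y$ with
$K_T(y)\leq m$.
\item If $S$ is enumerated by a program of length $O(\log n)$, then
$K_T(y)\leq\log w_T(S)+O(\log n)$ for all $y\in S$.
\item Let $y\in S$, and let $L$ be started at $y^h$ with a value at least $r_h$. Then
for $h\leq i\leq j$,
$$
L(y^j)\geq r_j\qquad\text{and}\qquad L(y^i)-L(y^j)\geq r_i-r_j.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
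(a) Two members of a $T$-clique cannot have the same program.

(b) At a $T$-position $i$, the bit $y_i$ is letter number $r_{i-1}$ of
$\pi_{y^{i-1}}$, and $r_i$ is the number of its occurrences up to that place. A program
that contains $r_0$ can therefore follow the ranks along its input and predict the
next bit, each time waiting until the required word is long enough.

(c) Suppose $L(y^{i-1})\geq r_{i-1}$. At a $T$-position $i$, the difference
$L(y^i)-r_i$ counts the letters $y_i$ at places $r_{i-1}+1,\ldots,L(y^{i-1})$. At other
positions the difference is unchanged. So it is non-negative and non-increasing in $i$.
\end{proof}

Now fix $I,J,A$ and $z$ as in Theorem \ref{th:law}. Positions will also be called
\emph{steps}. A step has type $1$, $2$ or $3$ if it belongs to $A$, $I$ or
$J\setminus I$ respectively, and type $0$ otherwise. Until Theorem \ref{th:law} is
proved, subscripts refer to types. Thus $K_2=K_I$, $K_{12}=K_{I\cup A}$, $K_{23}=K_J$
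and $K_{123}=K_{J\cup A}$. Let
$$
S=\{y\in2^n:K_{12}(y)\leq K_{12}(z),\ K_{23}(y)\leq K_{23}(z)\}.
$$
This set is enumerated by a program of length $O(\log n)$. For $y\in S$, let $a_i$ and
$b_i$ be its ranks for $12$ and for $23$. Put
$$
\alpha=K_{12}(z)+1,\qquad\beta=K_{23}(z)+1,\qquad N=\alpha+\beta.
$$
By Lemma \ref{lem:ranks}(a), $a_0<2^\alpha$ and $b_0<2^\beta$.

Fix an integer $W\geq9$. Constants in terms $O(\log n)$ may depend on $k$ and $W$. All
other constants in the proof of Theorem \ref{th:law} are absolute. A step $i$ is
\emph{contested} for $y$ if it has type $1$ and $a_{i-1}\geq(1+2^{-W-3})a_i$. Define
$$
\Lambda(y)=\sum_{i\text{ contested}}\Big(W+\log\frac{a_{i-1}}{a_i}\Big).
$$

\begin{lemma}\label{lem:contested}
$\Lambda(z)\leq O(W2^W)\big(K_{12}(z)-K_2(z)\big)+O(\log n)$.
\end{lemma}

\begin{proof}
Let $\theta_0=2^{-W-3}$, let $\theta_j=4^j$ for $j\geq1$, and put
$$
\varphi(t)=1+\sum_{j:\,\theta_j\leq t}2^{-j-1}\theta_j,\qquad
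G_h(y)=\prod_{i>h\text{ of type }1}\varphi\Big(\frac{a_{i-1}}{a_i}-1\Big).
$$
Fix a $2$-clique $Y\subseteq S$. For $v\in2^h$ and an integer $s\geq0$, let
$\sigma(v,s)$ be the sum of $G_h(y)$ over the $y\in Y$ that extend $v$ and have
$a_h\leq s$. We show by downward induction on $h$ that
\begin{equation}\label{eq:sigma}
\sigma(v,s)\leq s.
\end{equation}
This is clear for $h=n$. If step $h+1$ has type $0$ or $3$, the members of $Y$ pass
through at most one child $vc$, and $\sigma(v,s)=\sigma(vc,s)$.

For the other types, let $s_c$ be the number of letters $c$ among the first $s$ letters
of the word $\pi_v$ for $12$. If $y$ extends $vc$ and $a_h\leq s$, then
$$
a_{h+1}\leq s_c\qquad\text{and}\qquad a_h-a_{h+1}\leq s_{1-c}.
$$
For type $2$ this gives $\sigma(v,s)\leq\sigma(v0,s_0)+\sigma(v1,s_1)\leq s$. For type
$1$, again only one child $vc$ is used. Term $j$ of $\varphi$ is present for $y$ only
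if $\theta_ja_{h+1}\leq s_{1-c}$. Therefore
$$
\sigma(v,s)\leq\sigma(vc,s_c)+
\sum_{j\geq0}2^{-j-1}\theta_j\,\sigma\big(vc,\lfloor s_{1-c}/\theta_j\rfloor\big)
\leq s_c+s_{1-c}\leq s.
$$
This proves \eqref{eq:sigma}.

At the root we obtain $\sum_{y\in Y}G_0(y)\leq2^\alpha$. Let
$g=\lfloor\log G_0(z)\rfloor$, so that $0\leq g\leq\alpha$. The enumerable set
$\{y\in S:G_0(y)\geq2^g\}$ contains $z$ and has $2$-width at most $2^{\alpha-g}$. By
Lemma \ref{lem:ranks}(b),
$$
\log G_0(z)\leq K_{12}(z)-K_2(z)+O(\log n).
$$
It remains to compare $\Lambda$ with $\log G_0$ term by term. If $\theta_0\leq t<4$,
then $\log\varphi(t)\geq2^{-W-4}$ and $W+\log(1+t)\leq W+3$. If $4^j\leq t<4^{j+1}$ with
$j\geq1$, then $\log\varphi(t)\geq j/2$ and $W+\log(1+t)\leq W+2j+3$. Hence
$\Lambda(z)\leq O(W2^W)\log G_0(z)$.
\end{proof}

The next lemma specifies a node in a given stretch of a branch, at a cost that does not
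depend on the depth of the tree. A function $M\geq0$ on a tree is \emph{superadditive}
if its value at each node is at least the sum of its values at the children. Such a
function does not increase along branches, and its sum over pairwise incomparable nodes
is at most its value at the root.

\begin{lemma}\label{lem:stop}
Let $\tree$ be a finite tree of binary strings with root $u$. Let $M$ be superadditive
on $\tree$, and let $M'\geq0$ be non-increasing along branches, with $M(u),M'(u)>0$.
Let $e,e'\geq0$ be integers, and put $g=2^{-e}M(u)$ and $g'=2^{-e'}M'(u)$. Given these
data, the following hold for $y^j\in\tree$ and $l(u)\leq i<j$.
\begin{enumerate}[\rm(a)]
\item If $M(y^j)\geq g$ and $M(y^i)-M(y^j)\geq g$, then some $y^h$ with $i<h\leq j$ can
be specified by $e+2$ bits.
\item If $M(y^j)\geq g$ and $M'(y^i)-M'(y^j)\geq g'$, then some $y^h$ with $i<h\leq j$
can be specified by $e+e'$ bits.
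\item A leaf $v$ of $\tree$ with $M(v)\geq g$ can be specified by $e$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $q=\lfloor M/g\rfloor$ is superadditive. Mark a node other than $u$ if
its value of $q$ is positive and smaller than that of its parent. One of
$y^{i+1},\ldots,y^j$ is marked.

We claim that a node $v$ with $q(v)\geq1$ has at most $3q(v)-2$ marked proper
descendants. Children with $q=0$ contribute none. By induction, a child $v'$ with
$q(v')\geq1$ contributes at most $3q(v')-1$, itself included. This suffices if there
are two such children, or one with $q(v')<q(v)$. If $q(v')=q(v)$, then $v'$ is not
marked, and the claim again follows. As $q(u)=2^e$, fewer than $2^{e+2}$ nodes are
marked.

(b) Specify $t=\lfloor M'(y^i)/g'\rfloor\in\{1,\ldots,2^{e'}\}$. We have
$M'(y^j)<tg'\leq M'(y^i)$. The minimal nodes with $M'<tg'$ are pairwise incomparable,
and one of them is a $y^h$ with $i<h\leq j$. It satisfies $M(y^h)\geq g$, and at most
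$2^e$ of these minimal nodes do.

(c) Leaves are pairwise incomparable.
\end{proof}

We can now exchange the ranks.

\begin{lemma}\label{lem:exchange}
$$
K_2(z)+K_{123}(z)\leq N+O\Big(\frac{N\log W}{W}+\Lambda(z)\Big)+O(\log n).
$$
\end{lemma}

\begin{proof}
For $T=2$ and $T=123$ we define a number $\ell_T(y)$, computable from the ranks of
$y\in S$, with the following property. If $Y\subseteq S$ is a $T$-clique, then each
$y\in Y$ has a description of $\ell_T(y)$ bits, for a decoder that knows $Y$ and all
the final words $\pi_v$. The decoder need not be computable, because it is used only
for counting. Indeed, the property implies that the enumerable set
$\{y\in S:\ell_T(y)=\ell_T(z)\}$ has $T$-width at most $2^{\ell_T(z)}$. By Lemma
\ref{lem:ranks}(b) it is therefore enough to achieve
\begin{equation}\label{eq:goal}
\ell_2(y)+\ell_{123}(y)\leq N+O\Big(\frac{N\log W}{W}+\Lambda(y)+W\Big).
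\end{equation}

\medskip\noindent\emph{Cells.}
Fix $y$. A step $i$ is a \emph{border} if
$\lfloor\log a_i\rfloor<\lfloor\log a_{i-1}\rfloor$ or
$\lfloor\log b_i\rfloor<\lfloor\log b_{i-1}\rfloor$. Divide the steps into
\emph{cells}: each border is a cell by itself, and so is each maximal interval of other
steps. There are at most $2N$ cells. For a cell $X=(i,j]$, the \emph{levels}
$$
\lva(X)=\lfloor\log a_h\rfloor,\qquad\lvb(X)=\lfloor\log b_h\rfloor
$$
do not depend on $h\in X$. The cell is \emph{$a$-active} if $a_i\geq(1+1/W)a_j$. In that
case
\begin{equation}\label{eq:active}
a_i-a_j\geq\frac{a_i}{W+1}\geq\frac{2^{\lva(X)}}{W+1}.
\end{equation}
Define \emph{$b$-active} in the same way, so that \eqref{eq:active} holds for $b$. A
cell that is neither is \emph{idle}. We add an initial cell $C_0=\{0\}$, with the levels
of $a_0$ and $b_0$, and regard it as $b$-active. Two facts will be used.

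\begin{enumerate}[(F1)]
\item Over a run of consecutive idle cells, each rank falls by a factor less than $2$.

To see this, note that six consecutive cells contain at least three borders. Two of
these lower the level of the same rank, so that rank falls by a factor more than $2$.
Since $(1+1/W)^6<2$, a run has at most five idle cells, and the claim follows.

\item The total decrease of $\log b$ over all cells that are not $b$-active is at most
$2N\log(1+1/W)\leq4N/W$.
\end{enumerate}

\noindent\emph{The route.}
The decoders move from cell to cell in rounds. Each round starts at a $b$-active cell
$C$, the first one at $C_0$. Let $F$ be the first non-idle cell after $C$ with
$\lva(F)<\lva(C)-W$.
\begin{itemize}
\item If $F$ is $b$-active, the $123$-decoder moves from $C$ to $F$, and the $2$-decoder
stays where it is. The next round starts at $F$.
\item Otherwise, let $P$ be the last $b$-active cell before $F$, possibly $C$ itself.
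Let $Q$ be the first non-idle cell after $P$. It is $a$-active and not later than $F$.
Let $E$ be the first $b$-active cell after $F$. The $123$-decoder moves from $C$ to $P$
(if $P\neq C$), then to $Q$, then to $E$. The $2$-decoder moves from its current cell to
$Q$, then to $E$. The next round starts at $E$.
\end{itemize}
If $F$ does not exist, the route stops at once. If $E$ does not exist, it stops with
both decoders at $Q$. Each decoder then makes a final move to $y$ itself. Every
completed round lowers $\lva$ by more than $W$, so there are $O(N/W+1)$ moves.

A decoder is \emph{at} a cell $X$ if it knows $\lva(X)$, $\lvb(X)$ and a prefix $u=y^h$
with $h\in X$. It then knows the tree $\tree$ of those prefixes of members of $Y$ that
extend $u$. It also knows the loads $L_a$ for $12$ and $L_b$ for $23$, started at $u$
with the values $2^{\lva(X)+1}$ and $2^{\lvb(X)+1}$. Lemma \ref{lem:ranks}(c) applies to
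both loads, and is used below without further mention.

For a load $L$ and a type $t$, let $L^{(t)}(v)$ be the value of $L$ just after the last
step of type $t$ between $u$ and $v$, or $L(u)$ if there is no such step. Thus
$L^{(t)}\geq L$, and $L^{(t)}$ changes only at steps of type $t$. The tree of the
$2$-decoder branches only at steps of type $2$, so
$$
L_a,\qquad L_b,\qquad L_b^{(2)}
$$
are superadditive on it. The tree of the $123$-decoder does not branch at steps of type
$0$, and
$$
L_aL_b,\qquad L_aL_b^{(3)},\qquad L_a^{(1)}L_b
$$
are superadditive on it: at a step of type $1$, $2$ or $3$, one factor is superadditive
and the other does not increase.

Each move is an application of Lemma \ref{lem:stop}. Its \emph{cost} is the sum of the
exponents $e,e'$ that it uses. The values given below are to be rounded up, and they
depend only on the ranks of $y$. For a move from $X$ to $X'=(i,j]$, write
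$$
d_a=\lva(X)-\lva(X'),\qquad d_b=\lvb(X)-\lvb(X'),\qquad\omega=\log(W+1).
$$

\medskip\noindent\emph{1. The $2$-decoder moves to $Q$.}
Use Lemma \ref{lem:stop}(a) with $M=L_a$. By \eqref{eq:active} we can take
$e=d_a+1+\omega$.

\medskip\noindent\emph{2. The $123$-decoder moves from $C$ to $F$ or $P$, or from $P$
to $Q$.}
First we show that every step $t$ with $l(u)<t\leq j$ satisfies
\begin{equation}\label{eq:window}
2^{\lva(X)-W-1}\leq a_{t-1}<2^{\lva(X)+1}.
\end{equation}
The upper bound is clear. The last non-idle cell before $F$ has $\lva\geq\lva(C)-W$. By
(F1), the rank $a$ is at least $2^{\lva(C)-W-1}$ just before $F$. Either $F$ is a single
step, or no step of $F$ changes the level. The lower bound follows, since $X'$ is not
later than $F$ and $\lva(X)\leq\lva(C)$.

Let $\Lambda'$ be the part of $\Lambda(y)$ that comes from the cells $X$ to $X'$,
inclusive. We choose a non-increasing function $\mu$ such that $\mu L_b$ is
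superadditive and
\begin{equation}\label{eq:mu}
\mu(y^j)\geq2^{-\Lambda'-3}\mu(u)>0.
\end{equation}

If $\Lambda'>0$, take $\mu=L_a^{(1)}$. Then either $\mu(y^j)=\mu(u)$, or
$\mu(y^j)\geq a_t$ for a step $t$ of type $1$ with $l(u)<t\leq j$. In the second case,
\eqref{eq:window} gives
$$
\log\frac{\mu(u)}{\mu(y^j)}\leq W+2+\log\frac{a_{t-1}}{a_t}\leq\Lambda'+3.
$$
The last inequality is immediate if $t$ is contested. If it is not, use
$a_{t-1}<2a_t$ and $\Lambda'\geq W$.

If $\Lambda'=0$, let $\tau=2^{\lva(X)-W-2}$. At a node $v$ followed by a step of type
$1$, the \emph{favourite} is the letter that is first to occur at least $\tau$ times in
the word $\pi_v$ for $12$, if there is one. Let $\mu(v)=1$ if all steps of type $1$
between $u$ and $v$ take the favourite, and $\mu(v)=0$ otherwise. Then $\mu L_b$ is
superadditive. A step $t$ of type $1$ with $l(u)<t\leq j$ is not contested, so by
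\eqref{eq:window},
$$
a_{t-1}-a_t<2^{-W-3}a_t<\tau\qquad\text{and}\qquad a_t>a_{t-1}-\tau\geq\tau.
$$
Among the first $a_{t-1}$ letters of the word, $y_t$ therefore occurs more than $\tau$
times and the other letter fewer than $\tau$ times. Hence $y_t$ is the favourite, and
$\mu(y^j)=1$. This proves \eqref{eq:mu}.

Now take $M=\mu L_b$. For a move to a $b$-active cell use Lemma \ref{lem:stop}(a). Since
$M(y^i)-M(y^j)\geq\mu(y^j)(b_i-b_j)$, we can take $e=d_b+\Lambda'+4+\omega$.

For the move from $P$ to $Q$ use Lemma \ref{lem:stop}(b), with $M'=L_a$ and
$e=d_b+\Lambda'+4$. All cells between $P$ and $Q$ are idle, so $a_i\geq2^{\lva(P)-1}$ by
(F1). By \eqref{eq:active} we can take $e'=2+\omega$.

In both cases the cost is $d_b+\Lambda'+O(\log W)$.

\medskip\noindent\emph{3. Both decoders move from $Q$ to $E=(i,j]$.}
Let $\rho$ be the decrease of $\log b$ over the cells strictly between $Q$ and $E$. None
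of these is $b$-active, and $b_i\geq2^{\lvb(Q)-\rho}$. Both decoders use Lemma
\ref{lem:stop}(b) with $M'=L_b$, and by \eqref{eq:active} they can take
$e'=\rho+1+\omega$. The $2$-decoder uses $M=L_b^{(2)}$, and the $123$-decoder uses
$M=L_aL_b^{(3)}$.

We always have $L_b^{(t)}(y^j)\geq b_j$. If step $j$ is not of type $t$, we have the
further bound
$$
L_b^{(t)}(y^j)\geq b_{j-1}\geq b_i/2,
$$
because $E$ is a single step or contains no border. So the following values of $e$ are
sufficient.
$$
\begin{array}{l|c|c}
 & \text{$2$-decoder} & \text{$123$-decoder}\\ \hline
\text{step $j$ has type $2$} & d_b+1 & d_a+\rho+3\\
\text{otherwise} & \rho+2 & d_a+d_b+2
\end{array}
$$
In both cases the two moves together cost $d_a+d_b+O(\rho+\log W)$.

\medskip\noindent\emph{4. The final moves.}
These use Lemma \ref{lem:stop}(c), together with $a_n=b_n=1$.

Suppose $F$ does not exist. Then (F1) gives $1=a_n>2^{\lva(C)-W-1}$, so
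$\lva(C)\leq W$. The $123$-decoder uses $L_aL_b$, at a cost of at most $\lvb(C)+W+2$.
The $2$-decoder uses $L_a$ from its current cell $X$, at cost $\lva(X)+1$.

Suppose $E$ does not exist. Then no cell after $Q$ is $b$-active, and
$\lvb(Q)\leq4N/W$ by (F2). The $123$-decoder uses $L_aL_b$ and the $2$-decoder uses
$L_b$. The two moves together cost $\lva(Q)+O(N/W+1)$.

\medskip\noindent\emph{The total.}
Each decrease of $\lva$ is paid for once, in a move of kind 1, 3 or 4. Each decrease of
$\lvb$ is paid for once, in a move of kind 2, 3 or 4. These main terms telescope to at
most $\lva(C_0)+\lvb(C_0)\leq N$. By (F2), the numbers $\rho$ sum to at most $4N/W$. The
numbers $\Lambda'$ sum to at most $2\Lambda(y)$, because a cell takes part in at most
two moves of kind 2. The total cost is therefore bounded by the right side of
\eqref{eq:goal}.

A description must also give the two initial levels, the numbers $e,e',d_a,d_b$ of each
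move, and $O(1)$ bits per move for its kind and for the choice of $\mu$. Encode an
integer $x\geq0$ by $\lfloor x/W\rfloor$ in unary and the remainder in binary, which
takes $x/W+O(\log W)$ bits. There are $O(N/W+1)$ numbers to encode, and their sum is
$O(N+\Lambda(y)+W)$. So these bits fit into the error term of \eqref{eq:goal}. Let
$\ell_T(y)$ be the length of the resulting description.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
Substitute $N=K_{12}(z)+K_{23}(z)+2$ in Lemma \ref{lem:exchange}, and apply Lemma
\ref{lem:contested}. Since $N\leq2K_{123}(z)+2$, this gives
$$
K_{123}(z)-K_{23}(z)\leq O(W2^W)\big(K_{12}(z)-K_2(z)\big)
+O\Big(\frac{\log W}{W}\Big)K_{123}(z)+O(\log n).
$$
Take for $W$ a sufficiently large constant multiple of $\eps^{-1}\log\eps^{-1}$, rounded
up.
\end{proof}

From here on, digits denote parties again. The examples are obtained from a game. Some
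coalitions are designated as \emph{colours}. A \emph{gadget} is a finite strategy that
presents distinct strings of a fixed length $D$, divisible by $k$. An opponent colours
each string before the next one is chosen. The gadget has \emph{quotas} $q_T$ and
\emph{bounds} $s_U$, all positive integers, if in every complete play:
\begin{itemize}
\item for some colour $T$, the strings of colour $T$ contain a $T$-clique of size $q_T$;
\item for every coalition $U$, the set of all presented strings has $U$-width at most
$s_U$.
\end{itemize}
Choosing where to branch after the opponent has committed is the idea of
\cite{Muchnik,B14}. Finite games are iterated in a similar way in \cite{B14,BL21}.

\begin{lemma}\label{lem:nest}
Given such a gadget and $m\geq1$, there is a string $z$ of length $n=Dm$ with
$K_T(z)\geq\lfloor m\log q_T\rfloor$ for every colour $T$, and
$K_U(z)\leq m\log s_U+O(\log n)$ for every coalition $U$.
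\end{lemma}

\begin{proof}
Define a procedure $\mathrm{Play}(t,v)$. For $t=0$ it enumerates $v$, waits until it
finds a colour $T$ with $K_T(v)<\lfloor m\log q_T\rfloor$, and returns $T$. For $t>0$ it
runs the gadget, and gives each presented string $x$ the colour returned by
$\mathrm{Play}(t-1,vx)$. It then returns a colour whose quota is reached.

By induction, if $\mathrm{Play}(t,v)$ returns $T$, it has enumerated a $T$-clique of
$q_T^t$ strings with $K_T<\lfloor m\log q_T\rfloor$. Start with $t=m$ and the empty
string. By Lemma \ref{lem:ranks}(a) this call cannot return. So it waits forever at some
$z\in2^{Dm}$, which satisfies the lower bounds.

An interrupted play of the gadget is part of a complete one. By induction, the strings
enumerated by $\mathrm{Play}(t,v)$ therefore have $U$-width at most $s_U^t$. Lemma
\ref{lem:ranks}(b) gives the upper bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:example}]
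The colours are $2$ and $123$. Let $o$ be the block of $k$ zeros, and let $e_j$ be the
block of $k$ bits whose only $1$ is at place $j$. Presented strings are padded with zeros
to a common length $D$, chosen large enough for all plays.

The procedure $\mathrm{Chain}(p,r)$, for $1\leq r\leq R$, presents $p$. It replaces $p$
by $pe_2$ if the colour is $2$, and by $pe_3$ otherwise. It repeats this until $r$
strings have colour $2$ (\emph{success}) or $4R$ strings have colour $123$
(\emph{failure}). It presents at most $4R+r-1$ strings.

Consider a presented string. If its colour is $2$, it first differs at a position of
party $2$ from all later strings of the chain, and from all extensions of the final
value of $p$. If its colour is $123$, the same holds with party $3$. Hence in a
$12$-clique of the chain all members but the last have colour $2$, and the chain has
$12$-width at most $r$.

The procedure $\mathrm{Run}(p,r,d)$ stops if $r=0$ or $d=0$. Otherwise it acts as
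follows.
\begin{enumerate}[(i)]
\item Perform $\mathrm{Chain}(poo,1)$. If it succeeds, with final value $p'$, continue
with $\mathrm{Run}(p',r-1,d)$.
\item If that chain fails, perform $\mathrm{Chain}(poe_1,r)$. If this second chain
succeeds, stop. If it fails too, continue with $\mathrm{Run}(pe_3,r,d-1)$.
\end{enumerate}
We claim that the set $V$ of strings presented by $\mathrm{Run}(p,r,d)$ satisfies
$$
w_{12}(V)\leq r+1,\qquad w_{23}(V)\leq4Rr+5Rd,\qquad|V|\leq4Rr+9Rd,
$$
and contains either a $2$-clique of $r$ strings of colour $2$, or $8Rd$ strings of colour
$123$. This is trivial if $r=0$ or $d=0$. We use induction on $r+d$.

Suppose the first chain succeeds. It adds at most $1$ to the $12$-width of the
recursive call, and at most $4R$ to its $23$-width and to its size. Its string of colour
$2$ extends every $2$-clique of the recursive call. The claim follows.

Suppose the first chain fails. The two chains separate at a position of party $1$. Their
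union thus has $12$-width at most $1+r$, has $23$-width at most $\max\{4R,5R\}$, and has
size at most $9R$. If the second chain succeeds, it contains the required $2$-clique.
Otherwise the union contains $8R$ strings of colour $123$. It separates from the
recursive call at a position of party $3$, so the total $12$-width is the maximum of the
two $12$-widths. The other quantities add, and the claim follows.

All presented strings are zero at the positions of parties other than $1,2,3$, so every
set of them is a $123$-clique. Starting from the empty string with $r=R$ and $d=4R$, we
obtain a gadget with
$$
q_2=R,\quad q_{123}=32R^2,\qquad s_{12}=R+1,\quad s_{23}=24R^2,
$$
and $s_U=40R^2$ for all other $U$. Lemma \ref{lem:nest} gives the three inequalities of
the theorem.

Insert these strings in \eqref{eq:law}, with $A=\{1\}$, $I=\{2\}$ and $J=\{2,3\}$, and
let $m\to\infty$. We get
$$
\log(4/3)\leq\lambda\log(1+1/R)+\eps\log(40R^2).
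$$
For small $\eps$ and $R=\lfloor2^{1/(20\eps)}\rfloor$, the last term is at most $1/5$.
Since $\log(4/3)>2/5$, this forces $\lambda\geq R/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cone}]
We use the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}. If $\xi$ and $\psi$ are
continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes
wherever $\xi$ does, then $|\psi|^s\leq c|\xi|$ on that set for some integer $s\geq1$ and
some constant $c$.

Suppose $\Gamma_k$ is semialgebraic. Its members are monotone and vanish at $\emptyset$,
so $\{f\in\Gamma_k:f([k])=1\}$ is compact and semialgebraic. On this set let
$$
\xi(f)=f(12)-f(2),\qquad\psi(f)=f(123)-f(23).
$$
If $\xi(f)=0$, Theorem \ref{th:law} gives $0\leq\psi(f)\leq\eps$ for all small $\eps>0$,
so $\psi(f)=0$. Hence $\psi^s\leq c\,\xi$ for some $s$ and $c$.

For fixed $R$, take a limit point of the vectors $(K_I(z)/m)_I$ from Theorem
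\ref{th:example}. It belongs to $\Gamma_k$, and its value at $[k]$ lies between
$\log(4/3)$ and $\log(40R^2)$. Divide it by this value. The resulting point has
$\xi=O(1/R)$ and $\psi=\Omega(1/\log R)$. For large $R$ this is a contradiction.
\end{proof}

Although the cone has no finite polynomial description, the patterns of zero cost in it
have a simple one. For $f\in\Gamma_k$ write $I\to A$ if $f(I\cup A)=f(I)$. Armstrong's
axioms for functional dependence \cite{Armstrong} are the following: $I\to A$ whenever
$A\subseteq I$; if $I\to A$, then $I\cup B\to A\cup B$; and if $I\to A$ and $A\to B$,
then $I\to B$.

\begin{corollary}
A relation between coalitions arises in this way from some $f\in\Gamma_k$ if and only if
it satisfies Armstrong's axioms.
\end{corollary}

\begin{proof}
Let $f\in\Gamma_k$. The first axiom is trivial. For the second, let $J=I\cup B$ and
$A'=A\setminus J$. By monotonicity, $I\to A$ implies $f(I\cup A')=f(I)$. Theorem
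\ref{th:law} with $\eps\to0$ then gives $f(J\cup A')=f(J)$. For the third, the second
gives $f(I\cup A\cup B)=f(I\cup A)=f(I)$, and monotonicity gives $I\to B$.

For the converse, let $B\neq\emptyset$, and let $f_B(I)$ be $1$ if $I$ meets $B$ and $0$
otherwise. That $f_B\in\Gamma_k$ is essentially the theorem of \cite{B14} on several
machines. It also follows from Lemma \ref{lem:nest}. Use the colours $\{j\}$ with
$j\in B$. Present $p$, replace it by $pe_j$ after colour $\{j\}$, and stop when some
colour has occurred $R$ times. The quotas are $R$. The bounds are $kR$ for coalitions
that meet $B$, and $1$ for the others. Divide a limit point of $(K_I(z)/m)_I$ by
$\log R$, and let $R\to\infty$.

Now let a relation satisfy the axioms, and let $\mathrm{cl}(I)$ be the union of all $A$
with $I\to A$. The axioms make $\mathrm{cl}$ a closure operator, with $I\to A$ if and
only if $A\subseteq\mathrm{cl}(I)$. Let $f$ be the sum of $f_{[k]\setminus F}$ over all
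closed sets $F\neq[k]$. Then $f\in\Gamma_k$, and $f(I)$ counts the closed sets that do
not contain $I$. So $f(I\cup A)=f(I)$ exactly when every closed set containing $I$
contains $A$, that is, when $I\to A$.
\end{proof}

\end{document}
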